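# Maximum Weight Bases along the Central Path: Exponential Growth, Universality and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact interior point methods, classical and quantum, precondition the normal equations with a maximum weight basis that is selected anew as the iterates move. We ask how many such bases occur along the central path, and whether one can tell in advance that the first will never be replaced. We show that the central path of a shortest path problem with arc lengths 1 and 2 can simulate any straight-line program in one variable. With $n$ arcs, it can pass through $2^{\Omega(n)}$ maximum weight bases, and cross one hyperplane $2^{\Omega(n)}$ times, while the duality gap falls by a factor of four. Earlier exponentially complicated central paths required inputs of exponential size. Deciding whether the basis ever changes is NP-hard, and counting the bases is #P-hard. For general matrices, it is NP-hard to decide whether the preconditioned condition number stays below $2n$ or reaches $2^n$. Finally, comparing weights with a tolerance $\delta$ leaves only polynomially many changes, and their dependence on $\log(1/\delta)$ is essentially linear in the worst case.

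## 1. Introduction

Interior Point Methods (IPMs) follow a smooth curve, whereas simplex methods move through a sequence of bases. Basis preconditioners connect the two, because they attach a basis to every point of the curve. We fix the notation first, and then discuss what is known about these bases.

**Definition 1.1 (Linear optimization problem).** Let $A\in\mathbb R^{m\times n}$ have rank $m$. A Linear Optimization Problem (LOP) is a pair
$$
\text{(P)}\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad
\text{(D)}\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.
$$

We assume that both problems are strictly feasible. The *central path* consists of the feasible points $(x(\mu),y(\mu),s(\mu))$, $\mu>0$, with $x_js_j=\mu$ for all $j$. Equivalently, $y(\mu)$ is the unique maximizer of
$$
b^Ty/\mu+\textstyle\sum_j\log (c-A^Ty)_j. \tag{1}
$$
Put $d_j=\sqrt{x_j/s_j}=\sqrt\mu/s_j$ and $D=\operatorname{diag}(d)$. A basis $B$ transforms the normal matrix $AD^2A^T$ into
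$$
\hat M_B=EE^T,\qquad E=D_B^{-1}A_B^{-1}AD .
$$
Since $E$ contains an identity block, $\hat M_B\succeq I$ and $\operatorname{cond}(\hat M_B)\le\|E\|_F^2$.

**Definition 1.2 (Maximum weight basis).** Scan the columns in order of decreasing $d_j(\mu)$, that is, of increasing $s_j(\mu)$, with ties broken by index. Accept each column that is independent of those before it. The accepted columns form the Maximum Weight Basis (MWB) $B(\mu)$.

Resende and Veiga [17] used this preconditioner for networks, and Oliveira and Sorensen [14] for general LOPs. Monteiro, O'Neal and Tsuchiya [13] proved that it bounds the condition number in terms of $A$ alone. One such bound is $\bar\chi^2$, where $\bar\chi=\max_B\|A_B^{-1}A\|_F$. Schork and Gondzio [18] showed that the MWB need not become an optimal basis, and their solver [19] maintains a related basis by pivoting.

Mohammadisiahroudi et al. [12] built two quantum IPMs on $\hat M_B$. Their Modified Normal Equation System (MNES) keeps one basis for the whole run and inverts it once. Their Preconditioned Normal Equation System (PNES) uses the current MWB. This suggests the question studied here.

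> *How many bases does PNES go through along the central path, and can one recognize the problems on which it never differs from MNES?*

For simplex methods, such questions are known to be hard. Disser and Skutella [7] proved that it is NP-hard to decide whether a given variable ever enters the basis, and PSPACE-completeness results appear in [1, 8].

Central paths can also be complicated. Deza et al. [6] made the path visit all vertices of a Klee–Minty cube by adding exponentially many redundant constraints. Allamigeon et al. [2, 3] obtained exponentially many turns with few constraints, using coefficients with exponentially many bits. The size of these inputs is therefore exponential in the dimension. De Loera, Sturmfels and Vinzant [5] computed the degree of the central curve, which can be exponential. However, the degree also counts complex and infeasible intersections with a hyperplane. For small data, the known results point toward simple behavior. For example, the method of Vavasis and Ye [21] traverses the whole central path of a network problem in a number of steps polynomial in $n$.

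In this paper, we show that the MWB sequence is exponentially long and hard to predict already for shortest path problems with lengths 1 and 2. There $A$ is totally unimodular and $\bar\chi^2\le mn$. To our knowledge, these are the first LOPs whose central path is shown to cross a hyperplane a number of times that is superpolynomial in the input size. The oscillations are very small, as they must be, and we quantify this as well.

The construction uses several known ideas. Doubling a number of oscillations by repeated folding is familiar from Chebyshev polynomials and from [2]. Miltzow and Schmiermann [11] simulate arithmetic with Taylor approximations at doubly exponentially small scales. Splitting a variable into two opposite copies is a standard device for two-variable inequalities [9]. Encodings of satisfiability by univariate polynomials are due to Plaisted [16] and to Perrucci and Sabia [15]; see [4] for counting. The new step is to make the logarithmic barrier itself carry out the computation. Its optimality conditions couple the variables in both directions, so the effect of later operations on earlier ones has to be controlled.

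Section 2 turns circuits into shortest path problems, and Section 3 counts the bases. Section 4 proves the simulation theorem and the hardness results. Section 5 analyzes a tolerance in the choice of the basis, and Section 6 summarizes.

## 2. Simulating Circuits using the Central Path

The only operation we need is a signed sum of squares.

**Definition 2.1 (Square circuit).** A square circuit has a set $V$ of *gates*, arranged in layers $0,1,2,\dots$. Each *wire* $w=(u,v)$ leads from one layer to the next and has a sign $\sigma_w\in\{\pm1\}$. Parallel wires are allowed. We require the following.

- Layers 0 and 1 are $\{p_0,q_0\}$ and $\{p_1,q_1\}$. Exactly two wires join them, $(p_0,p_1)$ and $(q_0,q_1)$, and both are positive.
- Every gate has at most eight incoming wires.
- Every gate is marked *visible* or *hidden*, and $p_0,p_1$ are visible.

Write $\operatorname{in}(v)$ and $\operatorname{out}(v)$ for the degrees of $v$, and put $H=\max\{1000,\ 20+\max_v\operatorname{out}(v)\}$. Define
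$$
\phi_v(y)=\begin{cases}\dfrac{2}{1-y^2}&\text{if $v$ is visible},\\[2mm] \dfrac{3}{(1+y)(2-y)}&\text{if $v$ is hidden},\end{cases}
\qquad
\nu_v=2H-2\phi_v(0)-2\operatorname{in}(v)-\operatorname{out}(v).
$$
Then $\nu_v$ is an integer and $\nu_v\ge H$.

### 2.1 The Gate Problem

Introduce a variable $y_v$ for each gate, and consider the following affine *forms*.

1. For each gate $v$, take $1+y_v$. Add $1-y_v$ if $v$ is visible, and two copies of $2-y_v$ if it is hidden.
2. For each wire $w=(u,v)$, take $2+\sigma_wy_v+y_u$, $\ 2+\sigma_wy_v-y_u$, and two copies of $2-\sigma_wy_v$.
3. For each gate $v$, take $\nu_v$ copies of each of $2+y_v$ and $2-y_v$.
4. Take one more copy of $2+y_{q_0}$.

There are fewer than $4H|V|$ forms. The *gate problem* maximizes $y_{p_0}$ subject to all forms being nonnegative. It is a problem of type (D), and its feasible set is bounded with $0$ in its interior. Let $y=y(\mu)$ be its central path, and put $z_v=y_v/(4H)$.

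The next lemma shows that $z$ evaluates the circuit, with a small relative error on each wire.

**Lemma 2.2.** *The following hold for every $\mu>0$.*

*(a) We have $0<y_{p_0}<1$, $y_{q_0}>0$, and $|y_v|\le1/100$ for $v\ne p_0$. In layer $\ell$, $|y_v|\le100^{1-2^\ell}$. If the only wire into $v$ is a positive wire from a gate $u$ with $y_u>0$, then $y_v>0$.*

*(b) Let $v$ lie outside layer 0. If $|y|\le\epsilon\le1/100$ at $v$ and at all its neighbors, then*
$$
z_v=\sum_{w=(u,v)}\sigma_w\rho_wz_u^2\qquad\text{with}\quad|\rho_w-1|\le4\epsilon. \tag{2}
$$

*(c) If $\mu\ge1$, then (b) applies with $\epsilon=1/500$ at every gate outside layer 0, and $y_{q_0}\ge1/(2.1H)$. The ratio $y_{p_1}/y_{q_1}$ is at least $3$ at $\mu=1$ and at most $1/3$ at $\mu=4$.*

*Proof.* For a wire $w=(u,v)$, put $P_w=2+\sigma_wy_v$. The sum of the logarithms of its four forms has partial derivatives
$$
-\frac{2y_u}{P_w^2-y_u^2}\quad\text{in }y_u,\qquad\quad
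-\frac{4y_v}{4-y_v^2}+\frac{2\sigma_wy_u^2}{P_w(P_w^2-y_u^2)}\quad\text{in }y_v .
$$
The forms in item 1 contribute $-\phi_v(y_v)y_v$, and each pair in item 3 contributes $-2y_v/(4-y_v^2)$. Hence the maximizer of (1) satisfies
$$
H_vy_v=\begin{cases}1/\mu& \text{if } v=p_0,\\ 1/(2+y_{q_0})&\text{if } v=q_0,\\ \displaystyle\sum_{w=(u,v)}\frac{2\sigma_wy_u^2}{P_w(P_w^2-y_u^2)}&\text{otherwise},\end{cases} \tag{3}
$$
where
$$
H_v=\phi_v(y_v)+\frac{4\operatorname{in}(v)+2\nu_v}{4-y_v^2}+\sum_{w\text{ leaving }v}\frac2{P_w^2-y_v^2}. \tag{4}
$$
Thus later gates affect $v$ only through the factor $H_v$. All denominators are positive, because all forms are positive. Therefore $H_v\ge\nu_v/2\ge H/2$. By the choice of $\nu_v$, expression (4) equals $H$ at $y=0$.

(a) The positivity claims follow from (3), as do the bounds $y_{p_0}\le2/(H\mu)$ and $y_{q_0}\le1/H$. The form $1-y_{p_0}$ gives $y_{p_0}<1$.

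Now let $v$ be a later gate with $y_v\neq0$, and assume that its inputs satisfy $|y_u|\le1$. Multiply (3) by the sign of $y_v$. Wires with $\sigma_wy_v<0$ give nonpositive terms. Every other wire has $P_w\ge2$ and gives at most $y_u^2/3$. Consequently,
$$
|y_v|\le\frac2H\cdot\frac83\max_uy_u^2\le\frac1{100}\max_uy_u^2 .
$$
Induction on the layer proves (a).

(b) Let $I=[1-\epsilon,(1-\epsilon)^{-1}]$, an interval closed under reciprocals. For a wire $w$ incident with $v$, with tail $u$, we have $P_w/2\in I$ and
$$
(P_w^2-y_u^2)/4\in[1-\epsilon,(1+\epsilon/2)^2]\subseteq I .
$$
Also $\phi_v(y_v)/\phi_v(0)$ and $1-y_v^2/4$ lie in $I$. Hence $H_v/H\in I$. Equation (3) now gives (2) with
$$
\rho_w=\frac H{H_v}\cdot\frac2{P_w}\cdot\frac4{P_w^2-y_u^2}.
$$
A product of three numbers in $I$ is within $4\epsilon$ of $1$.

(c) For $\mu\ge1$, the estimates in the proof of (a) give $|y_v|\le1/500$ for all $v$. The inclusion $H_v/H\in I$ then holds in layer 0 as well. This gives the bound on $y_{q_0}$, and shows that
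$$
\frac{y_{p_0}}{y_{q_0}}=\frac2\mu\cdot\frac{2+y_{q_0}}2\cdot\frac{H_{q_0}}{H_{p_0}}\in\frac2\mu\,[0.99,1.01].
$$
By (2), $y_{p_1}/y_{q_1}$ is the square of this ratio times a factor in $[0.98,1.03]$. Both remaining claims follow. ∎

### 2.2 Reformulation as a Shortest Path Problem

The *network of the circuit* has two hubs $o,o'$ and two nodes $v^+,v^-$ for each gate. Its arcs come in pairs, and parallel arcs are allowed. Below, $\alpha,\beta\in\{\pm1\}$.

- The hubs are joined by the arcs $(o,o')$ and $(o',o)$, of length 1.
- A form $a+\beta y_v+\alpha y_u$ gives the arcs $(u^{-\alpha},v^\beta)$ and $(v^{-\beta},u^\alpha)$, of length $a$.
- A form $a+\beta y_v$ gives the arcs $(o,v^\beta)$ and $(v^{-\beta},o)$, of length $a$. For the forms $1-y_v$ only, we use $o'$ in place of $o$.

We number $(o,o')$ first, then the arcs of the forms $1+y_v$, and then all others.

Let (P) send one unit of flow from $p_0^+$ to $p_0^-$ at minimum cost. Here $A$ is the node–arc incidence matrix without the row of $o$, so
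$$
m=2|V|+1,\qquad n\le8H|V|.
$$
The dual variables are potentials $\pi$ with $\pi_o=0$, and an arc $(i,j)$ of length $a$ has slack $a-\pi_i+\pi_j$. The network is strongly connected and its lengths are positive, so (P) and (D) are strictly feasible. The bases are the spanning trees.

**Lemma 2.3.** *On the central path of the network, $\pi_{o'}=0$ and $\pi_{v^\pm}=\pm y_v(\mu)$. Both arcs of a form have slack equal to the value of that form.*

*Proof.* Consider the involution that replaces $\pi_{v^\pm}$ by $-\pi_{v^\mp}$ and $\pi_{o'}$ by $-\pi_{o'}$. It preserves the objective $\pi_{p_0^+}-\pi_{p_0^-}$ and exchanges the slacks within each pair of arcs. Hence it fixes the unique maximizer of (1). On its fixed space, function (1) for the network is twice function (1) for the gate problem. ∎

We say that a gate $v$ is *on* at $\mu$ if it is visible and $y_v(\mu)>0$. Its *leading form* is $1-y_v$ if it is on, and $1+y_v$ otherwise.

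**Lemma 2.4.** *For every $\mu>0$, the MWB of the network consists of $(o,o')$ and the arcs of the leading forms. Thus $v^+$ and $v^-$ are attached to $o'$ if $v$ is on, and to $o$ otherwise.*

*Proof.* Consider the forms with constant term 2. Those without $y_{p_0}$ are at least $1.98$. The others are $2\pm y_{p_0}$ and $2+y_{p_1}\pm y_{p_0}$, and they exceed 1 because $y_{p_1}>0$.

The leading form of a visible gate has value $1-|y_v|\le1$, and it wins the tie when $y_v=0$. The leading form of a hidden gate is at most $1.01$, and a hidden gate shares no form with $p_0$. In both cases, the leading form is scanned first among the forms containing $y_v$.

The first arc scanned at any node is accepted. This gives $2|V|$ arcs, which form two stars centered at $o$ and $o'$. All other arcs have slack at least 1, so the first of them is $(o,o')$. It completes the tree. ∎

For a visible gate $v$, let $i$ and $j$ be arcs of the forms $1+y_v$ and $1-y_v$. On the central path, $x_j-x_i$ has the sign of $y_v$. We call $\{x:x_i=x_j\}$ the *hyperplane of $v$*.

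## 3. Number of Maximum Weight Bases

We first apply the construction to the map $\tau\mapsto4\tau^2-2$, which doubles a number of oscillations even when its coefficients are perturbed.

**Theorem 3.1.** *For every $k\ge1$, there is a shortest path problem with lengths in $\{1,2\}$, $m=4k+9$ and $n\le4000m$, whose central path has exactly $2^k$ distinct MWBs. All of them occur for $\mu\in[1,4]$. On this interval, the path crosses one hyperplane $x_i=x_j$ at least $2^{k-1}$ times.*

*Proof.* Use the gates $p_j,q_j$ for $0\le j\le k+1$, with the $p_j$ visible and the $q_j$ hidden. For $1\le j\le k$, give $q_{j+1}$ one positive wire from $q_j$. Give $p_{j+1}$ four positive wires from $p_j$ and two negative wires from $q_j$. Then $H=1000$ and $|V|=2k+4$, which gives the stated sizes.

By Lemma 2.2(a), every $y_{q_j}$ is positive, so $\tau_j=y_{p_j}/y_{q_j}$ is a continuous function of $\mu$. On $[1,4]$, equation (2) gives
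$$
\tau_{j+1}=\alpha_j(\mu)\tau_j^2-\beta_j(\mu),\qquad \alpha_j(\mu)\in[3.9,4.2],\quad\beta_j(\mu)\in[1.9,2.1],
$$
for $1\le j\le k$. In particular,
$$
|\tau_j|\le\tfrac13\ \Rightarrow\ \tau_{j+1}<-1,\qquad\quad|\tau_j|\ge1\ \Rightarrow\ \tau_{j+1}>1. \tag{5}
$$
By Lemma 2.2(c) and (5), $\tau_2([1,4])\supseteq[-1,1]$.

Suppose that $I$ is a closed interval with $\tau_j(I)\supseteq[-1,1]$. For either sign $\omega_j$, continuity provides a closed subinterval $I'$ with $\omega_j\tau_j(I')=[1/3,1]$. If $j\le k$, then $\tau_{j+1}(I')\supseteq[-1,1]$ by (5). By induction, for every $(\omega_2,\dots,\omega_{k+1})\in\{\pm1\}^k$ there is a $\mu\in[1,4]$ with
$$
\omega_j\tau_j(\mu)\ge\tfrac13\qquad(2\le j\le k+1). \tag{6}
$$
By Lemma 2.4, these points have $2^k$ different MWBs. There are no others, since $p_0$ and $p_1$ are always on.

Finally, the $2^{k-1}$ intervals obtained from the choices of $\omega_2,\dots,\omega_k$ are disjoint, and $\tau_{k+1}$ takes both signs on each of them. Each therefore contains a crossing of the hyperplane of $p_{k+1}$. ∎

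The growth rate $2^{\Theta(n)}$ cannot be exceeded, even if returns to earlier bases are counted.

**Proposition 3.2.** *For every LOP, $B(\mu)$ is locally constant outside a set of at most $n^23^n$ values of $\mu$.*

*Proof.* The central path is real analytic; see Lemma 5.1. Thus each $s_i(\mu)-s_j(\mu)$ either vanishes identically or has isolated zeros. In the second case, each zero gives an isolated point of the real algebraic set defined by $s_i=s_j$ and $x_ls_l=\mu$, $1\le l\le n$. After the linear feasibility equations are eliminated, this set lies in $\mathbb R^{n+1}$.

By Milnor's theorem [10], a subset of $\mathbb R^N$ defined by equations of degree at most $d$ has at most $d(2d-1)^{N-1}$ connected components. So each pair contributes at most $2\cdot3^n$ zeros. Away from these zeros, the scanning order is locally constant. ∎

## 4. Universality of the Central Path

A *straight-line program* is a sequence $g_0=1,\ g_1=t,\ g_2,\dots,g_r$ in $\mathbb Z[t]$, in which each $g_l$ with $l\ge2$ is specified as the sum, difference or product of two earlier terms. The degrees may be exponential in $r$, and the coefficients doubly exponential.

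**Theorem 4.1.** *Given a straight-line program and a set $J\subseteq\{0,\dots,r\}$, one can construct in polynomial time a square circuit, and hence its network, with the following property. The visible gates are $p_0$, $p_1$ and distinct gates $v_j$, $j\in J$. There are continuous functions $t(\mu)\in[-1,1]$ and $\lambda(\mu)>0$, with $t(1)\ge4/5$ and $t(4)\le-4/5$, such that*
$$
\left|\frac{y_{v_j}(\mu)}{\lambda(\mu)}-g_j(t(\mu))\right|\le2^{-2^r}\qquad\text{for all }\mu>0,\ j\in J. \tag{7}
$$

*Proof.* **Step 1: making the inputs small.** Put $k=r+3$. Layers $0,\dots,k$ consist of two chains $p_0\to\dots\to p_k$ and $q_0\to\dots\to q_k$ of single positive wires. Let
$$
X=z_{p_k}>0,\qquad Y=z_{q_k}>0,\qquad R=\sqrt{X^2+Y^2},\qquad t=\frac{X^2-Y^2}{X^2+Y^2}.
$$
These are the exact values on the central path of the completed circuit, so no error is incurred in this step.

For $\mu\ge1$, each layer squares the ratio $y_{p_j}/y_{q_j}$, up to a factor in $[0.98,1.03]$. By Lemma 2.2(c), $X/Y\ge3$ at $\mu=1$ and $X/Y\le1/3$ at $\mu=4$. This gives the bounds on $t(1)$ and $t(4)$.

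**Step 2: wiring the program.** Define *ideal values* by $F_{p_k}=X$, $F_{q_k}=Y$, and $F_v=\sum_{w=(u,v)}\sigma_wF_u^2$ in later layers. Put $\Lambda_1=R^2$ and $\Lambda_{\ell+1}=4\Lambda_\ell^2$.

For $1\le\ell\le r$, layer $k+\ell$ has a gate $(\ell,i,j,\pm)$ for all $0\le i,j\le\ell$ and both signs. We wire it so that its ideal value is
$$
\Lambda_\ell\,\big(g_i(t)\pm g_j(t)\big).
$$
For $\ell=1$, four wires suffice, since $\Lambda_1g_0=X^2+Y^2$ and $\Lambda_1g_1=X^2-Y^2$.

For the induction step, each $g_i$ with $i\le\ell+1$ is a signed sum of at most two products $g_ag_b$ with $a,b\le\ell$, because $g_0=1$. Each product takes two wires, by the identity
$$
\Lambda_{\ell+1}g_ag_b=\big(\Lambda_\ell(g_a+g_b)\big)^2-\big(\Lambda_\ell(g_a-g_b)\big)^2 .
$$
So eight wires per gate suffice.

Let $v_j=(r,j,j,+)$, whose ideal value is $2\Lambda_rg_j(t)$. The circuit has $O(r^3)$ gates and $H=O(r^2)$, so the network has polynomial size.

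**Step 3: bounding the error.** A gate beyond layer $k$ has all its neighbors in layers $k$ or later. By Lemma 2.2(a,b), it satisfies (2) for every $\mu>0$, with
$$
|\rho_w-1|\le4\cdot100^{1-2^k}\le\eta:=2^{-8\cdot2^r}.
$$
Put $G_\ell=(16R)^{2^\ell}/16$, so that $G_0=R$ and $G_{\ell+1}=16G_\ell^2$. We claim that in layer $k+\ell$,
$$
|z_v|,\ |F_v|\le G_\ell,\qquad|z_v-F_v|\le\ell\eta G_\ell .
$$
This holds for $\ell=0$. The first two bounds pass to the next layer because $8(1+\eta)\le16$. For the third, each wire contributes at most
$$
|\rho_wz_u^2-F_u^2|\le\eta G_\ell^2+2\ell\eta G_\ell^2,
$$
and eight such terms sum to at most $(\ell+1)\eta G_{\ell+1}$.

Finally, $\Lambda_r\ge R^{2^r}$. With $\lambda=8H\Lambda_r$, the left side of (7) is at most
$$
\frac{r\eta G_r}{2\Lambda_r}\le r\,2^{-8\cdot2^r}\,16^{2^r}\le2^{-2^r}.\qquad∎
$$

### 4.1 Complexity

Let $\Phi$ be a 3-CNF formula with $N$ variables and $N'$ clauses. We write assignments as $\omega\in\{\pm1\}^N$, with $+1$ for true. Put $K=40(N+N')$ and define polynomials in $t$ by
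$$
a_1=2t,\qquad a_{i+1}=K(a_i^2-1)\quad(1\le i<N).
$$
For a literal $\ell$ on variable $i$, let $[\ell]=a_i$ if $\ell$ is positive and $[\ell]=-a_i$ otherwise. Set
$$
g=1-4\sum_{i=1}^N(a_i^2-1)^2-2\sum_{\text{clauses }C}\ \prod_{\ell\in C}(1-[\ell])^2 .
$$
A straight-line program for $a_1,\dots,a_N$ and $g$ can be written down in polynomial time.

**Lemma 4.2.**

*(a) If $g(t)\ge-1/2$, then $1/2<|a_i(t)|<3/2$ for all $i$, and the signs of the $a_i(t)$ satisfy $\Phi$.*

*(b) For every $\omega$, there are $t_\omega,t'_\omega\in[-4/5,4/5]$ at which $\omega_ia_i>1/2$ for all $i$, and such that $g(t'_\omega)<-1/2$. If $\omega$ satisfies $\Phi$, then also $g(t_\omega)>1/2$.*

*Proof.* (a) All subtracted terms are nonnegative. Hence $(a_i^2-1)^2\le3/8$, which gives the bounds on $|a_i|$. Each clause product is at most $3/4$, so each clause has a literal with $[\ell]>0$.

(b) Prescribe $a_N=\omega_N$ for $t_\omega$, and $a_N=2\omega_N$ for $t'_\omega$. Solve backward by $a_i=\omega_i\sqrt{1+a_{i+1}/K}$, and take $t=a_1/2$. We may assume $N\ge2$. By induction, $|a_i|\le2$ for all $i$, and
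$$
|a_i-\omega_i|\le|a_i^2-1|\le2/K\qquad(i<N).
$$
Thus $|t|\le4/5$ and $\omega_ia_i>1/2$. Part (a) gives $g(t'_\omega)<-1/2$.

If $\omega$ satisfies $\Phi$, each clause product at $t_\omega$ is at most $81(2/K)^2$. Therefore $g(t_\omega)\ge1-(16N+648N')/K^2>1/2$. ∎

**Theorem 4.3.** *For shortest path problems with lengths in $\{1,2\}$, each of the following questions is NP-hard.*

1. *Does the MWB ever change along the central path?*
2. *Does a given arc ever belong to the MWB?*
3. *Does the central path meet a given hyperplane $x_i=x_j$?*

*Counting the distinct MWBs is #P-hard. All four statements hold both for $\mu\in(0,\infty)$ and for $\mu\in[1,4]$.*

*Proof.* The error in (7) is at most $1/4$, and $t([1,4])\supseteq[-4/5,4/5]$.

Apply Theorem 4.1 with $g$ as the only output, and call its gate $v$. At $\mu=1$ we have $a_1\ge8/5$, so $g<-1/2$ by Lemma 4.2(a), and $y_v(1)<0$. If $\Phi$ is unsatisfiable, the same lemma gives $y_v(\mu)<0$ for all $\mu>0$. If $\Phi$ is satisfiable, Lemma 4.2(b) gives $y_v(\mu)>0$ for some $\mu\in[1,4]$.

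By Lemma 2.4 and continuity, each of the three questions is equivalent to the satisfiability of $\Phi$. For the second we use the arc $(v^+,o')$, and for the third the hyperplane of $v$.

For counting, take $a_1,\dots,a_N,g$ as outputs. By Lemma 2.4, an MWB corresponds to a pair consisting of the pattern $\omega$ of the gates of the $a_i$ and the state of $v$.

- Every $\omega$ occurs with $v$ off, when $t=t'_\omega$.
- Every satisfying $\omega$ occurs with $v$ on, when $t=t_\omega$.
- If $v$ is on, then $g(t)>-1/4$. By Lemma 4.2(a) and (7), $\omega$ is then the sign pattern of the $a_i(t)$, and it satisfies $\Phi$.

So the number of distinct MWBs is $2^N$ plus the number of satisfying assignments. ∎

In particular, it is coNP-hard to recognize the problems on which PNES coincides, along the central path, with the MNES of the initial MWB.

### 4.2 Condition Number of the Preconditioned System

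Tunçel [20] proved that $\bar\chi$ is NP-hard to approximate. That quantity involves all bases, and one might hope that the bases on a single central path are easier to assess. They are not.

**Theorem 4.4.** *For a rational LOP, let $\kappa=\sup_{\mu>0}\operatorname{cond}(\hat M_{B(\mu)})$. It is NP-hard to distinguish $\kappa\le2n$ from $\kappa\ge2^n$, even if every column of $A$ has at most two nonzero entries.*

*Proof.* Take the gate problem of the first reduction in Theorem 4.3, but mark the output gate $v$ hidden. The proof of (7) does not depend on this mark. Add the form $1-\gamma y_v$ and two copies of $2+\gamma y_v$. Here $\gamma=2^{-n}$, and $n$ is the resulting number of forms.

The only change in (3) is that the positive term
$$
\frac{3\gamma^2}{(1-\gamma y_v)(2+\gamma y_v)}
$$
is added to $H_v$. The proof of Lemma 2.2 remains valid, except that the right side of (2) at $v$ acquires a factor in $(0,1)$. No wire leaves $v$, so this factor can be absorbed into $\lambda$. Thus $y_v<0$ everywhere if $\Phi$ is unsatisfiable, and $y_v>0$ somewhere otherwise.

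As in Lemma 2.4, for $u\ne v$ the first form scanned that contains $y_u$ is the leading form of $u$. For $v$, the first form is $1+y_v$ if $y_v<0$, and $1-\gamma y_v$ if $y_v>0$. These forms are all accepted, so $A_B$ is diagonal. Write $f(u)$ for the basic form of $u$. Then
$$
|E_{uj}|=\frac{|A_{uj}|}{|A_{u,f(u)}|}\cdot\frac{s_{f(u)}}{s_j},
$$
and the last factor is at most 1 whenever $A_{uj}\neq0$.

If $y_v<0$, all entries of $E$ have absolute value at most 1, and each column has at most two nonzero entries. Hence $\operatorname{cond}(\hat M_B)\le2n$.

If $y_v>0$, the entry of row $v$ at the form $1+y_v$ has absolute value at least $1/(2\gamma)$. So the diagonal entry of $\hat M_B$ at $v$ is at least $4^n/4$, while the one at $p_0$ is at most $n$. Hence $\operatorname{cond}(\hat M_B)\ge4^n/(4n)\ge2^n$. ∎

## 5. Reducing the Number of Bases using a Tolerance

The preceding constructions rely on very close weights. We now show that this is unavoidable.

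For $0<\delta\le1/2$, call a basis $B$ *$\delta$-maximal* if $d_j\le e^\delta d_i$ whenever $i\in B$, $j\notin B$ and $B-i+j$ is a basis. These pairs index the nonzero entries of $A_B^{-1}A$ outside the identity block. Hence a $\delta$-maximal basis satisfies
$$
\operatorname{cond}(\hat M_B)\le e^{2\delta}\bar\chi^2 .
$$
For the MWB itself, $d_j\le d_i$ holds for all such pairs.

The *lazy rule* starts with $B=B(\mu^0)$ and decreases $\mu$. When one of these pairs reaches $d_j=e^\delta d_i$, it resets $B$ to the current MWB. To count the resets, we use a complex version of the usual Newton estimate.

**Lemma 5.1.** *For every $\bar\mu>0$ and every $i$, the function $\xi\mapsto\log\big(s_i(\bar\mu(1+\xi))/s_i(\bar\mu)\big)$ extends holomorphically to the disc $|\xi|<1/(8\sqrt n)$, with modulus at most $1/2$.*

*Proof.* Let $\bar X$ and $\bar S$ be the diagonal matrices of $x(\bar\mu)$ and $s(\bar\mu)$. Let $\Pi$ be the orthogonal projection onto $\ker(A\bar X)$, and let $\mathbf 1$ be the all-ones vector. For any $h$, the vectors
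$$
x=\bar X(\mathbf 1+\Pi h),\qquad s=\bar S\big(\mathbf 1+(I-\Pi)h\big)
$$
satisfy the linear feasibility equations. The equations $x_js_j=\bar\mu(1+\xi)$ become
$$
h=\xi\mathbf 1-(\Pi h)\circ\big((I-\Pi)h\big),
$$
where $\circ$ is the entrywise product.

On the ball $\|h\|_2\le1/4$ in $\mathbb C^n$, the right side has norm at most $1/8+1/16$ and Lipschitz constant at most $1/2$. Its iterates from $0$ are polynomials in $\xi$ with real coefficients, and they converge uniformly on the disc. The fixed point is therefore holomorphic. For real $\xi$ it gives real positive $x$ and $s$, hence the central point. Finally, $|\log(1+a)|\le1/2$ for $|a|\le1/4$. ∎

**Theorem 5.2.**

*(a) On every LOP, the number of resets of the lazy rule for $\mu\in[\zeta,\mu^0]$ is*
$$
O\Big(n^2\big(1+\sqrt n\,\log(\mu^0/\zeta)\big)\log(1/\delta)\Big).
$$

*(b) Let $\delta=2^{-50\cdot2^k}$. On the network of Theorem 3.1, which has $O(\log\log(1/\delta))$ arcs, every rule that keeps a $\delta$-maximal basis for $\mu\in[1,4]$ uses at least $\frac1{50}\log_2(1/\delta)$ distinct bases.*

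*Proof.* (a) Cover $[\zeta,\mu^0]$ by $O(1+\sqrt n\log(\mu^0/\zeta))$ windows of the form $[\bar\mu(1-\frac1{16\sqrt n}),\bar\mu]$. Put $\Delta=\lceil\log_2(4/\delta)\rceil$. By Lemma 5.1 and Cauchy's estimates, on each window every $\log s_i$ is within $2^{-\Delta-1}\le\delta/8$ of a real polynomial $T_i$ of degree at most $\Delta$.

Consider two consecutive resets in one window, and let $(i,j)$ be a pair that triggers the later one. The function $\log(d_j/d_i)=\log s_i-\log s_j$ is at most $0$ at the earlier reset and equals $\delta$ at the later one. Hence $T_i-T_j-\delta/2$ is a nonzero polynomial with a root strictly between the two. Each pair $(i,j)$ can be used in this way at most $\Delta$ times. So a window contains at most $1+n^2\Delta$ resets.

(b) On $[1,4]$, Lemma 2.2 gives $z_{q_0}\ge2^{-24}$ and $z_{q_{j+1}}/2\ge(z_{q_j}/2)^2$. Therefore $z_{q_j}\ge2^{-25\cdot2^j}\ge\delta$ for $j\le k+1$. At a point satisfying (6), it follows that
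$$
|y_{p_j}|=4000\,|\tau_j|\,z_{q_j}>\delta\qquad(2\le j\le k+1).
$$
There, the leading arc at the node $p_j^\pm$ has slack below $1-\delta<e^{-\delta}$, and every other arc at that node has slack at least 1.

A $\delta$-maximal tree must contain this leading arc. Otherwise its fundamental cycle would contain another arc at the same node, and exchanging the two would contradict $\delta$-maximality.

A tree that served two patterns differing in $\omega_j$ would thus contain the cycle $o,p_j^+,o',p_j^-$, which is impossible. Hence $2^k=\frac1{50}\log_2(1/\delta)$ distinct trees are needed. ∎

By (b), the factor $\log(1/\delta)$ in (a) cannot be replaced by $\log^{1-\epsilon}(1/\delta)$ for any fixed $\epsilon>0$, whatever polynomial in $n$ is allowed.

## 6. Conclusion

We studied the sequence of bases that the maximum weight preconditioner attaches to the central path, with the following results.

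- In the worst case it has $2^{\Theta(n)}$ members, already for shortest path problems with lengths 1 and 2.
- The central paths of these problems simulate arbitrary univariate straight-line programs. Deciding whether the first basis is ever replaced is NP-hard, and counting the bases is #P-hard.
- For general matrices, the largest condition number of PNES on the path is NP-hard to approximate within an exponential factor.
- A tolerance $\delta$ costs a factor $e^{2\delta}$ in the condition number bound and makes the number of changes polynomial. The dependence on $\log(1/\delta)$ is essentially optimal.

Table 1 compares the construction with earlier ones.

| Construction | Exponential quantity | Number of inequalities | Input size |
|---|---|---|---|
| Redundant Klee–Minty cubes [6] | sharp turns | exponential | exponential |
| Tropical constructions [2, 3] | sharp turns, IPM iterations | linear | exponential |
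| Theorem 3.1 | MWBs, hyperplane crossings | linear | polynomial, with entries in $\{0,\pm1,2\}$ |

*Table 1. Exponentially complicated central paths. Growth is measured in the dimension.*

Unlike the earlier examples, ours gives no lower bound on the number of IPM iterations. The exponential count and the hardness results concern the exact path, which an IPM samples approximately at polynomially many points. They apply to any procedure that tracks every change of the MWB or predicts the bases exactly.

Two questions remain open. One is the optimal dependence on $n$ in Theorem 5.2(a). The other is whether the three decision problems of Theorem 4.3 belong to NP.
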